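\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Tight Bounds on Churn in Weighted Load Balancing with Prefix and Range Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switch can divide traffic among $k$ servers with a small table that maps $W$-bit addresses to servers. When the weights of the servers change the table is rewritten, and each remapped address may break a connection. The overhead of an update scheme is the number of addresses that it remaps, divided by the total change in the weights. We determine, up to a constant factor, the best overhead that $n$ rules permit when all addresses carry equal traffic. Let $\rho\ge2$ be the ratio between the average load and the allowed error, with $\rho=2^W/k$ for exact splitting. For range rules with $n\ge320k$, and for prefix rules with $n\ge320k\lg\rho$, the optimal overhead is
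\[
\Theta\Big(\lg\Big(2+\frac{\lg\min(k,\rho)}{\lg(n/k)}\Big)\Big).
\]
In particular, exact weights can be maintained with overhead $O(\lg\lg k)$ in a table whose size is within a constant factor of the static worst case. Our scheme is deterministic and online, and for exact splitting its bound holds for every single update. The lower bound holds even if all updates are known in advance. We also show that if $W\ge3\lceil\lg k\rceil+3$, then $O(kW)$ general ternary rules suffice for exact splitting with constant overhead.
\end{abstract}

\section{Introduction}
\label{sec_intro}
A load balancer gives each server or path a share of the traffic that matches its capacity. In a switch this is done by a table that maps an address, taken from the packet header or from a hash of it, to one of $k$ targets. The table may be an array with repeated entries, as in WCMP~\cite{WCMP}, or a much shorter list of prefix rules in a ternary content addressable memory (TCAM)~\cite{Wang,Niagara}. Storage and sharding systems use lists of address ranges for the same purpose~\cite{Karger,Slicing,Slicer}.

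For fixed weights, prefix tables are well understood. A smallest table that realizes given weights can be computed efficiently~\cite{BitMatcher}, and its worst-case size is known~\cite{Size}. Sadeh, Rottenstreich and Kaplan~\cite{SRK} showed how to compute the most accurate table with at most $n$ rules, for several measures of error. They closed by asking how such tables should be updated, with minimal impact, as the demand changes.

Servers fail, recover and slow down, so weights rarely stay fixed. An update causes \emph{churn}: some addresses move to another target, and their connections must be migrated or dropped. Some churn is unavoidable, since a target whose weight falls by $d$ has to give up $d$ addresses. The \emph{overhead} of an update scheme is the ratio between its churn and this unavoidable amount.

Small size and small overhead are each easy to get alone. A table with one entry per address has overhead $1$. A table with one range per target, in a fixed order, has only $k$ entries, but moving one unit of weight from the last target to the first remaps $k-1$ addresses. One can also start from a small table and remap only what is necessary, but then the table grows with the updates. Existing systems compromise between the two goals by heuristics~\cite{Wang,Niagara,Slicer}. In this paper we find the optimal compromise, up to constant factors, when all addresses carry equal traffic.

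{\bf Our Contributions.}
(1) We give a deterministic online scheme that realizes the weights exactly with $O(k)$ ranges, or with $O(k\lg(2^W/k))$ prefix rules, and has overhead $O(\lg\lg k)$ in every update. Here $W$ is the address width and $k\le2^{W-1}$. Tables of this order of size are needed even for weights that never change~\cite{Size}. More generally, let $\rho\ge2$ be the ratio between the average load and the allowed error. With $n\ge320k$ ranges or $n\ge320k\lg\rho$ prefix rules we get overhead $O(\Phi)$, where
\begin{equation}
\label{eq_phi}
\Phi=\lg\Big(2+\frac{\lg\min(k,\rho)}{\lg(n/k)}\Big).
\end{equation}
For approximate splitting this bound is amortized over the updates.

(2) We prove that the overhead is $\Omega(\Phi)$ for range and prefix tables, for every $n\ge2k$ and $\rho\ge2$. The proof exhibits one explicit sequence of updates on which \emph{every} sequence of tables has this much churn, so neither randomization nor knowledge of the future helps. It follows that constant overhead requires the number of rules per target to be polynomial in $\min(k,\rho)$.

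(3) We show that wildcards in arbitrary positions escape the lower bound. If $W\ge3\lceil\lg k\rceil+3$, then $O(kW)$ general TCAM rules realize the weights exactly with overhead at most $17$ in every update.

Section~\ref{sec_model} defines the problem and states the main theorem. Section~\ref{sec_hubs} develops the two components of our scheme, and Section~\ref{sec_upper} combines them. Section~\ref{sec_lower} proves the lower bound and Section~\ref{sec_general} treats general rules. Related work and open problems appear in Sections~\ref{sec_related} and~\ref{sec_conclusions}. Our proofs do not rely on earlier results.

\section{Dynamic Traffic Splitting Problem}
\label{sec_model}
An \emph{address} is an integer in $[0,2^W)$, written with $W$ bits. There are $k\ge2$ \emph{targets}. A \emph{partition} is a vector $P=[p_1,\ldots,p_k]$ of non-negative integer \emph{weights} whose sum is $2^W$. Weights may be zero, so the model covers servers that join and leave. A \emph{table} is a map $f$ from addresses to targets. It \emph{realizes} the partition $P(f)$ whose $i$th entry, the \emph{load} of $i$, is $|f^{-1}(i)|$. As in~\cite{SRK}, all addresses count equally. Logarithms are in base $2$.

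\begin{definition}[Table Size]
A \emph{range table} of size $n$ divides the addresses into at most $n$ intervals and is constant on each. A \emph{general table} of size $n$ is given by a list of at most $n$ rules, each a pattern in $\{0,1,*\}^W$ with a target. An address goes to the target of the first rule that it matches, and the last rule matches everything. A \emph{prefix table} is a general table in which the wildcards of each pattern form a suffix.
\end{definition}

A prefix pattern matches an \emph{aligned block}, that is, an interval whose length is a power of $2$ and whose first address is a multiple of its length. Hence a table that is constant on each of $n$ aligned blocks that cover all addresses is a prefix table of size $n$. Conversely, each prefix rule other than the last creates at most two boundaries, so a prefix table of size $n$ is a range table of size $2n$.

\begin{definition}[Updates and Churn]
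For non-negative integer vectors $P,P'$ with equal sums, the \emph{size} of the update from $P$ to $P'$ is $d(P,P')=\frac12\sum_i|p_i-p'_i|$. A \emph{transfer} $[j\to i]$ is the update that moves one unit from entry $j$ to entry $i$. The \emph{churn} between tables $f$ and $f'$ is the number of addresses $x$ with $f(x)\ne f'(x)$.
\end{definition}

An update of size $d$ can be written as $d$ transfers during which each entry changes monotonically, and therefore stays non-negative. The churn between $f$ and $f'$ is at least $d(P(f),P(f'))$.

\begin{example}
Let $W=3$, and write a table as the string of its targets. The table $11223344$ realizes $[2,2,2,2]$. The update to $[3,2,2,1]$ has size $1$. The table $11122334$ serves it with four ranges and churn $3$, and the table $11223341$ serves it with five ranges and churn $1$.
\end{example}

\begin{problem}[Dynamic Splitting]
\label{prob_dynamic}
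Fix a type of table, a budget $n$ and an integer error bound $e\ge0$. Partitions $P^0,P^1,\ldots$ arrive one at a time. After receiving $P^\tau$, output a table $f^\tau$ of size $n$ such that $|P(f^\tau)-P^\tau|_\infty\le e$.
\end{problem}

\begin{definition}[Overhead]
A scheme for Problem~\ref{prob_dynamic} has \emph{overhead} $C$ if, on every finite input sequence, the total churn between consecutive tables is at most $C$ times the total size of the updates. It has \emph{worst-case overhead} $C$ if this holds for each update separately.
\end{definition}

We define the \emph{resolution} of the problem to be
\[
\rho=\frac{2^W}{k\cdot\max(1,e)},
\]
and assume throughout that $\rho\ge2$. For instance, an error of one percent of the average load gives $\rho=100$. Our main result is the following, with $\Phi$ as in~\eqref{eq_phi} and with absolute constants in the $\Theta$-notation.

\begin{theorem}
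\label{thm_main}
Consider Problem~\ref{prob_dynamic} for range tables with $n\ge320k$, or for prefix tables with $n\ge320k\lg\rho$. The smallest possible overhead is $\Theta(\Phi)$. Overhead $O(\Phi)$ is achieved by a deterministic scheme whose time per update is polynomial in $n$ and $W$. If $e=0$, this scheme has worst-case overhead $O(\Phi)$.
\end{theorem}

When $e=0$, the assumptions on $n$ are necessary up to a constant factor. Indeed, $k$ positive weights need $k$ ranges, and some partitions need $\Omega(k\lg\rho)$ prefix rules~\cite[Theorems~2--4]{Size}. Substituting in~\eqref{eq_phi} gives the following cases.

\begin{corollary}
Let $Q=\min(k,\rho)\ge4$, and let $n$ be as in Theorem~\ref{thm_main}.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item With $n=\Theta(k)$ ranges the optimal overhead is $\Theta(\lg\lg Q)$.
\item With $n=\Theta(k\lg\rho)$ prefix rules and $\rho\le k^{O(1)}$, it is also $\Theta(\lg\lg Q)$.
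\item In both models the optimal overhead is $O(1)$ if and only if $n\ge k\cdot Q^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

The next lemma reduces the upper bound to the case $e=0$, by rounding the weights lazily.

\begin{lemma}
\label{lem_round}
Let $\mu\le2^W$ be a power of $2$. We can maintain online, in polynomial time per update, a partition $\tilde P$ whose entries are multiples of $\mu$, such that $|\tilde P-P|_\infty\le2\mu$ and the total size of the updates of $\tilde P$ is at most twice that of $P$.
\end{lemma}

\begin{proof}
Initially round each weight up or down to a multiple of $\mu$, preserving the sum. Let $\epsilon_i=\tilde p_i-p_i$. After an update, as long as some $|\epsilon_i|$ exceeds $2\mu$, take $j$ such that $\epsilon_j$ has the opposite sign. It exists because the errors sum to zero. Of $\tilde p_i$ and $\tilde p_j$, decrease by $\mu$ the one with positive error and increase the other by $\mu$. The decreased entry was a positive multiple of $\mu$, so it stays non-negative.

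The potential $\sum_i\max(0,|\epsilon_i|-\mu)$ starts at $0$, and an update of size $d$ raises it by at most $2d$. A correction lowers the term of $i$ by $\mu$ and does not raise the term of $j$. This bounds the total size of the corrections. For the running time, keep the same $i$ until it is fixed, and the same $j$ as long as it is eligible. An error of absolute value at most $2\mu$ stays so during the corrections, so they form $O(k^2)$ batches of identical steps.
\end{proof}

\section{Borrowing Addresses through Hubs}
\label{sec_hubs}
If some addresses could be left unused, then a target could grow into unused addresses next to its own, and shrink by abandoning addresses. However, every address must be mapped to a target. We therefore give the ``unused'' addresses to auxiliary entities that we call \emph{hubs}. A hub always has exactly $a$ addresses, which count toward the load of real targets. When the number of unused addresses of a hub changes, the hub must be compensated elsewhere. This is again a splitting problem, but among the hubs, and there are fewer hubs than targets.

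Let $K=2^{\lceil\lg k\rceil}$, and add targets of weight zero so that there are $K$ of them. Let
\[
a=2^W/(8K).
\]
In this section we assume that $a\ge2$ and that there is a fixed set of at most $K$ hubs.

\subsection{Charging Hubs to Targets}
A hub is either \emph{settled} at a target, which is credited with its $a$ addresses, or it is in a \emph{handover} from a target $u$ to another target $v$. A handover has a \emph{progress} $r$, and it credits $r$ addresses to $v$ and $a-r$ to $u$. It starts with $r=0$. To \emph{advance} it is to increase $r$ by one, and when $r$ reaches $a$ the hub becomes settled at $v$.

\begin{definition}[Slack]
Let $c_i$ be the total credit of target $i$, and let $o_i$ be the sum of $a-r$ over the handovers into $i$. The \emph{slack} of $i$ is $\sigma_i=p_i-c_i-2o_i$. The \emph{residual vector} $Y$ is defined by $y_i=p_i-c_i$.
\end{definition}

Thanks to the factor $2$, advancing a handover raises the slack of \emph{both} of its participants by one. Algorithm~\ref{alg_credit} uses this to keep all slacks non-negative.

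\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A transfer $[j\to i]$ of the partition $P$.}
Decrease $p_j$ and increase $p_i$ by one.\;
\If{$\sigma_j<0$}{
\If{$j$ takes part in no handover}{
Start a handover of a hub settled at $j$ to a target of maximum slack.\;}
Advance a handover in which $j$ takes part.\;}
\caption{Maintaining the credits}
\label{alg_credit}
\end{algorithm}

\begin{lemma}
\label{lem_credit}
For any initial partition, the hubs can be settled so that all slacks are non-negative, and Algorithm~\ref{alg_credit} preserves this property. The vector $Y$ is non-negative and has a constant sum. An update of $P$ of size $d$ causes at most $d$ advances, and an update of $Y$ of size at most $2d$.
\end{lemma}

\begin{proof}
There are at most $K$ hubs, so $\sum_i\sigma_i\ge2^W-3Ka=5Ka$, and some target always has slack at least $5a$. Thus we can initially settle the hubs one by one at such targets.

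After the first line of the algorithm only $\sigma_j$ can be negative, and then it equals $-1$. If $j$ takes part in no handover, then $c_j=p_j+1>0$, so some hub is settled at $j$. A target of maximum slack differs from $j$, and starting the handover lowers its slack by $2a$, so it remains positive. The advance then restores $\sigma_j=0$.

We have $y_i\ge\sigma_i\ge0$, and $\sum_ic_i$ is constant. Each advance is a transfer of the credit vector, so the last claim follows from the triangle inequality.
\end{proof}

\begin{definition}[Labeling]
\label{def_label}
A \emph{labeling} assigns to each address a target or a hub, such that target $i$ labels $y_i$ addresses and each hub labels $a$ addresses. It defines a table as follows. An address labeled by a target goes to that target. The addresses of a hub that is settled at $u$ go to $u$. If a hub is in a handover from $u$ to $v$ with progress $r$, then its $r$ smallest addresses go to $v$ and the rest go to $u$.
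\end{definition}

\begin{lemma}
\label{lem_label}
The table of a labeling realizes $P$. If an update of size $d$ changes the labels of $B$ addresses, then its churn is at most $d+2B$.
\end{lemma}

\begin{proof}
The load of $i$ is $y_i+c_i=p_i$. To bound the churn, first update the states of the hubs while keeping the old labels. Starting or ending a handover remaps nothing and an advance remaps one address, so this remaps at most $d$ addresses.

Now change the labels. An address that keeps its label can be remapped only if the label is a hub $h$ in a handover, say to $v$ with progress $r$. Suppose that $h$ loses $B_h$ addresses, and hence also gains $B_h$. Among the addresses that $h$ keeps, those mapped to $v$ form an initial segment whose length is between $r-B_h$ and $r$, both before and after the change. So at most $B_h$ of them are remapped. Since $\sum_hB_h\le B$, changing the labels remaps at most $2B$ addresses.
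\end{proof}

\subsection{A Paged Level}
A \emph{level} stores a changing vector $[y_1,\ldots,y_m]$ of non-negative integers with a constant sum $S$. We call its $m$ indices \emph{items}. They will be targets in the first level and hubs in the others.

\begin{definition}[Paged Level]
\label{def_level}
Let $\delta\ge2$ divide both $a$ and $S$, and suppose that $G=a/\delta$ divides $2m$. A paged level consists of a region of $S+m\delta$ addresses, divided into \emph{pages} of $\delta$ consecutive addresses, and of $2m/G$ hubs, called its \emph{helpers}.

Item $i$ \emph{holds} $\lfloor y_i/\delta\rfloor$ \emph{full} pages. If $\delta$ does not divide $y_i$, it also holds the first $y_i\bmod\delta$ addresses of one \emph{partial} page. No two items share a page, and the remaining pages are \emph{empty}. An address that no item holds is \emph{spare}. Each page that is not full has a helper as its \emph{host}, and a helper hosts at most $G$ pages.

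A held address is labeled by its item, and a spare address by the host of its page. We denote by $z_h$ the number of addresses of the region that helper $h$ labels.
\end{definition}

There are exactly $m\delta$ spare addresses, and $z_h\le G\delta=a$. Hence the numbers $a-z_h$ are non-negative and their sum is $(2m/G)a-m\delta=m\delta$. We call them the \emph{output vector} of the level. Its entry for $h$ is the number of addresses that $h$ still has to label elsewhere.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A transfer $[j\to i]$ between two items.}
\begin{enumerate}[leftmargin=*]
\item Take the partial page of $j$. If there is none, take a full page of $j$ and assign it to a helper that hosts fewer than $G$ pages. Item $j$ releases the last address that it holds in this page.
\item Take the partial page of $i$. If there is none, take an empty page. Item $i$ acquires its first spare address. If the page becomes full, it loses its host.
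\end{enumerate}
\caption{Updating a paged level}
\label{alg_level}
\end{algorithm}

\begin{lemma}
\label{lem_level}
A paged level can be initialized with any vector of sum $S$, and Algorithm~\ref{alg_level} maintains it. An update of size $d$ changes at most $2d$ labels, and causes an update of size at most $d$ of the output vector.
\end{lemma}

\begin{proof}
The items need at most $S/\delta+m$ pages, which is the number of pages in the region. Even between the two steps of the algorithm there are only $m\delta+1$ spare addresses. As $\delta\ge2$, there are at most $m$ empty pages, and there are at most $m$ partial pages. The helpers can host $2m$ pages in total. Thus hosts can be assigned initially, and a helper with room exists in Step~1.

In Step~2, the partial pages contain fewer than $m\delta$ spare addresses in total, so an empty page exists. Each step changes one label. Step~1 increases one $z_h$ and Step~2 decreases one, so the output vector undergoes at most one transfer.
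\end{proof}

\begin{example}
Let $a=8$, $\delta=2$ and $m=S=4$, so there are two helpers, $g$ and $h$. The vector $[3,1,0,0]$ may be stored as $11|1g|2h|gg|gg|hh$, with output vector $[3,5]$. After the transfer $[1\to2]$ the labels are $11|gg|22|gg|gg|hh$ and the output vector is $[2,6]$. A transfer among four items has become a transfer among two.
\end{example}

\section{Solving the Dynamic Problem}
\label{sec_upper}
We chain paged levels, so that each stores the output vector of the previous one. A level with fewer items can afford more pages per item, and then it needs far fewer helpers. As a result the number of pages per item is roughly squared from each level to the next.

\begin{theorem}
\label{thm_exact}
Let $2\le k\le2^W$ and let $\gamma\ge2$ be a power of $2$. There is a deterministic online scheme that realizes every partition exactly, by a table that is both a range table of size $80k\gamma$ and a prefix table of size $80k\gamma+6k\lg(2^W/k)$. Its worst-case overhead is at most $8L+1$, where
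\[
L\le3+\lg\Big(1+\frac{\lg\min(k,2^W/k)}{\lg\gamma}\Big).
\]
Its time per update is polynomial in $k\gamma$ and $W$.
\end{theorem}

\begin{proof}
If $a\le4\gamma$ then $2^W\le32K\gamma\le64k\gamma$, and one rule per address gives overhead $1$. So assume that $a>4\gamma$.

\emph{The levels.} Define $m_1=K$ and
\[
G_t=\min\big(4\gamma^{2^{t-1}},\,2m_t\big),\qquad m_{t+1}=2m_t/G_t .
\]
All these numbers are powers of $2$. Let $L$ be the first index such that $m_L=1$ or $G_L\ge a$. Then $L\ge2$. For $t<L$ we have $4\le G_t<a$, so $m_{t+1}\le m_t/2$, and $\delta_t=a/G_t$ is a power of $2$ between $2$ and $a/4$.

For $t<L$, level $t$ is a paged level with $m_t$ items, page size $\delta_t$, and $m_{t+1}$ helpers of its own. Level $1$ stores the residual vector $Y$. The items of level $t+1$ are the helpers of level $t$, and it stores the output vector of level $t$. The number of hubs is $H=m_2+\cdots+m_L<K$, so Lemma~\ref{lem_credit} applies.

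Level $L$ has no spare addresses. If $m_L=1$, its region is a single page, labeled permanently by its only item. Otherwise each address of its region is a page by itself, and a transfer relabels one address.

The vector in level $1$ has sum $2^W-aH$. For $t\ge2$, both the sum of the vector in level $t$ and the number of spare addresses in level $t-1$ equal $m_{t-1}\delta_{t-1}=am_t/2$. Hence the sizes of the regions add up to exactly $2^W$, and we place the regions one after another. All these quantities are multiples of $a/2$. So the divisibility conditions of Definition~\ref{def_level} hold, and all pages are aligned blocks.

A helper $h$ of level $t$ labels $z_h$ addresses in region $t$ and $a-z_h$ addresses in region $t+1$. We therefore have a labeling in the sense of Definition~\ref{def_label}, and we output its table.

\emph{Churn.} By Lemmas~\ref{lem_credit} and~\ref{lem_level}, an update of $P$ of size $d$ causes an update of size at most $2d$ in every level. So at most $4Ld$ labels change. By Lemma~\ref{lem_label} the table realizes $P$ and the churn is at most $(8L+1)d$.

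\emph{Number of levels.} Suppose that $L\ge3$ and let $t=L-2$. Since $m_{t+1}>1$, we have $G_t=4\gamma^{2^{t-1}}\le m_t<2k$. Also $G_t<a\le2^W/k$. Thus $\gamma^{2^{L-3}}\le\min(k,2^W/k)$, which gives the bound on $L$.

\emph{Size.} If $t<L$ and $m_{t+1}>1$, then $G_t=4\gamma^{2^{t-1}}$, so $G_{t+1}\le G_t^2/4$ and $m_{t+1}G_{t+1}\le m_tG_t/2$. It follows that $m_tG_t\le4K\gamma/2^{t-1}$ for every level with $m_t>1$. Level $1$ has at most $2^W/\delta_1=8KG_1\le32K\gamma$ pages. A level $t\ge2$ with $m_t>1$ has at most $am_t$ addresses, in pages of size at least $a/G_t$, so it has at most $m_tG_t$ pages. In total there are at most $36K\gamma+1$ pages.

Cut each partial page after its last held address. For each hub in a handover, make a cut after its $r$th smallest address. The table is constant on each resulting piece of a page, and the number of cuts is at most $\sum_tm_t+H<3K$. So there are at most $36K\gamma+3K\le80k\gamma$ ranges. A cut inside an aligned block of length at most $a$ can be made by halving blocks at most $\lg a$ times. So $36K\gamma+3K\lg a$ aligned blocks suffice, which is within the stated bound.

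\emph{Running time.} Write the update of $P$ as at most $K$ runs of identical transfers. Within a run, Algorithm~\ref{alg_credit} first uses up the slack of the sender, and then we let it advance one handover until that handover ends, and so on. Each of these stretches can be executed at once. At most $K+2^W/a=9K$ handovers end during an update. We then process the levels in order, writing the net update of level $t$ as at most $m_t$ runs. Within a run, the transfers between consecutive page boundaries of the sender or the receiver can be executed at once. The number of such batches in a level is linear in its number of items and pages.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_main}]
Let $\gamma$ be the largest power of $2$ that is at most $n/(160k)$. Then $\gamma\ge2$ and $n/k<320\gamma\le\gamma^{10}$.

If $e\le1$, let $\mu=1$ and apply Theorem~\ref{thm_exact} to $P$. If $e\ge2$, let $\mu$ be the largest power of $2$ that is at most $e/2$. Apply Lemma~\ref{lem_round}, and run the scheme of Theorem~\ref{thm_exact} on $\tilde P/\mu$, ignoring the last $\lg\mu$ bits of the address. The error is at most $2\mu\le e$, and the rounding at most doubles the overhead.

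In both cases $1\le2^W/(\mu k)\le4\rho\le\rho^3$. The tables therefore need at most $n/2$ ranges, and at most $n/2+18k\lg\rho$ prefix rules, which fits the respective budgets. Finally,
\[
L\le3+\lg\Big(1+\frac{30\lg\min(k,\rho)}{\lg(n/k)}\Big)=O(\Phi).\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}
\label{sec_lower}
We prove the lower bound under a weaker requirement on the tables, which limits only overloads. This is the one-sided error of~\cite{SRK}.

\begin{theorem}
\label{thm_lower}
Let $k\ge2$, $\rho\ge2$ and $n\ge2k$. There are sequences of partitions $P^0,P^1,\ldots$ of arbitrarily large total update size with the following property. Let $f^0,f^1,\ldots$ be any range tables of size $n$ such that the load of every target $i$ under $f^\tau$ is at most $p_i^\tau+e$. Then their total churn is at least $\Phi/1000$ times the total size of the updates.
\end{theorem}

The idea is as follows. Compare the tables at the two ends of a period of time. Both are small, so the pairs of targets that exchanged many addresses form a sparse graph. If no address were remapped twice during the period, then every update inside it would have to be routed along this graph. We choose updates whose senders and receivers are mostly far apart in any sparse graph. The tables must then either use long routes or remap addresses repeatedly, and we force this choice at many time scales.

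\subsection{The Sequence of Updates}
Let $Q=\min(k,\rho)$ and $A=2^W/k$, and define
\[
\beta=13+\lceil\lg(n/k)\rceil,\qquad D_t=2^{\beta(2^t-1)}\quad(t\ge0).
\]
In this section $L$ denotes the largest positive integer such that $128D_L^2\le Q$, and $L=0$ if there is none. Since $Q<128D_{L+1}^2$ and $\beta\le15\lg(n/k)$, we have $\lg Q\le\beta2^{L+2}\le60\cdot2^L\lg(n/k)$. Hence
\begin{equation}
\label{eq_L}
\Phi\le L+6 .
\end{equation}
Until the proof of Theorem~\ref{thm_lower} we assume that $L\ge1$. Let
\[
N=D_L,\qquad s=\lfloor k/(2N)\rfloor,\qquad w=\lfloor A/N\rfloor .
\]
As $N\le k/2$ and $N\le\rho\le A$, we have $s\ge k/(4N)$ and $w\ge A/(2N)$.

\begin{definition}[Sweep]
Choose $2N$ disjoint classes of $s$ targets each, $N$ of \emph{senders} and $N$ of \emph{receivers}. Start from a partition whose weights are $\lfloor A\rfloor$ or $\lceil A\rceil$. The \emph{sweep} has one update for each cell $(i,j)$ of an $N\times N$ grid. In this update every target of the $i$th sender class loses $w$, and every target of the $j$th receiver class gains $w$.

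For $0\le t\le L$, divide the grid into $D_t\times D_t$ equal squares, called the \emph{epochs of depth $t$}. These divisions are nested, so the epochs form a tree. We order the updates so that those of each epoch are consecutive.
\end{definition}

The root of the tree is the whole sweep and its leaves are single updates. Since $Nw\le\lfloor A\rfloor$, all weights stay in $[0,2A+1]$. The total size of the sweep is
\[
V=N^2sw\ge2^W/8 .
\]
We write $S_E$ and $R_E$ for the sets of senders and receivers that take part in an epoch $E$. If $E$ has depth $t$, then each of these sets has $sN/D_t$ targets, and the weight of each of them changes by $wN/D_t$ during $E$. For $t\ge1$ let
\[
q_t=D_t/D_{t-1}=2^{\beta2^{t-1}} .
\]

Fix tables for the sweep as in Theorem~\ref{thm_lower}. All their loads are at most $2A+1+e$, and this is at most $3A$ because $\rho\ge2$. Let $f_E$ and $f'_E$ be the tables just before and just after the epoch $E$.

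\subsection{Senders and Receivers Are Far Apart}

\begin{definition}[Graph of an Epoch]
Let $E$ have depth $t$, and let $\theta_t=V/(2^{t+6}nD_t^2)$. The directed graph $\Gamma_E$ on the targets has an edge $(u,v)$, possibly a loop, if at least $\theta_t$ addresses $x$ satisfy $(f_E(x),f'_E(x))=(u,v)$. Each of its edges has \emph{length} $3\beta2^t$. An address $x$ is \emph{light} in $E$ if $(f_E(x),f'_E(x))$ is not an edge of $\Gamma_E$.
\end{definition}

\begin{definition}[Drop]
\label{def_drop}
Let $E$ have depth $t\ge1$, and let $E_j$ be its ancestor of depth $j$, so that $E_t=E$. Let $\mathrm{dist}_E(v)$ be the length of a shortest directed path from $S_E$ to $v$ in the union of $\Gamma_{E_0},\ldots,\Gamma_{E_{t-1}}$, or $\infty$ if there is none. Define
\begin{align*}
\psi_E(v)&=\max\Big(0,\;1-\frac{\mathrm{dist}_E(v)}{\beta2^{t-2}}\Big),\\
\Delta(E)&=\sum_x\big(\psi_E(f_E(x))-\psi_E(f'_E(x))\big),
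\end{align*}
where the sum is over all addresses. We call $\Delta(E)$ the \emph{drop} of $E$.
\end{definition}

The function $\psi_E$ takes values in $[0,1]$ and equals $1$ on $S_E$. It depends only on $S_E$ and on the parent of $E$, and not on $R_E$.

\begin{lemma}
\label{lem_sparse}
(1) Over all depths together, there are at most $V/16$ pairs $(x,E)$ such that $x$ is light in $E$.
(2) If $E$ has depth $t\ge1$, then $\sum_v\psi_E(v)\le q_t|S_E|/8$.
\end{lemma}

\begin{proof}
(1) The common refinement of the ranges of $f_E$ and $f'_E$ has fewer than $2n$ parts, so the pair $(f_E(x),f'_E(x))$ takes fewer than $2n$ values. An epoch of depth $t$ thus has at most $2n\theta_t$ light addresses. There are $D_t^2$ such epochs, and $\sum_{t\ge0}V/2^{t+5}=V/16$.

(2) Loads are at most $3A$, and $V\ge kA/8$. So in the graph of an epoch of depth $j$, each out-degree is at most
\[
3A/\theta_j\le2^{j+11}(n/k)D_j^2\le2^{\,j-2+2\beta2^j}.
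\]
Give an edge or a walk of length $\ell$ the value $2^{-\ell}$. The edges of $\Gamma_{E_j}$ that leave a given target have total value at most $2^{\,j-2-\beta2^j}\le2^{-j-2}$. Summing over $j$, all the edges of the union that leave this target have total value at most $1/2$. The value of a walk is the product of the values of its edges. So all walks from a given target, including the empty one, have total value at most $2$.

It follows that at most $2\cdot2^{\beta2^{t-2}}=2\sqrt{q_t}$ targets are within distance $\beta2^{t-2}$ of a given target. As $q_t\ge256$, this is at most $q_t/8$. Hence $\psi_E$ is non-zero on at most $q_t|S_E|/8$ targets.
\end{proof}

\begin{lemma}
\label{lem_large}
For each $1\le t\le L$, the drops of the epochs of depth $t$ sum to at least $3V/4$.
\end{lemma}

\begin{proof}
Let $E$ have depth $t$, and let $P$ and $P'$ be the partitions before and after $E$. Grouping the addresses by target, $\Delta(E)$ is the sum over $v$ of $\psi_E(v)$ times the decrease in the load of $v$. In each table the overloads sum to at most $ke$, and the underloads have the same sum. Therefore
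\begin{align*}
\Delta(E)&\ge\sum_v\psi_E(v)(p_v-p'_v)-2ke\\
&=\frac{wN}{D_t}\Big(|S_E|-\sum_{v\in R_E}\psi_E(v)\Big)-2ke .
\end{align*}
Group together the epochs of depth $t$ that have the same parent and the same senders. A group has $q_t$ epochs, with a common function $\psi_E$ and with disjoint sets of receivers. By Lemma~\ref{lem_sparse}(2), the average of $\sum_{v\in R_E}\psi_E(v)$ over a group is at most $|S_E|/8$. Since $(wN/D_t)|S_E|=V/D_t^2$, the drops sum to at least $7V/8-2keD_t^2$. Finally,
\[
2keD_t^2\le2ke\rho/128\le2^W/64\le V/8.\qedhere
\]
\end{proof}

\subsection{Charging the Drops to Churn}
An epoch \emph{touches} an address if some update in it changes the target of that address. Let $U_t$ be the number of pairs $(x,E)$ such that $E$ has depth $t$ and touches $x$. Then $U_L$ is the total churn of the sweep, and $U_0\le\cdots\le U_L$. Define $b_0=U_0$, and $b_j=2(U_j-U_{j-1})$ for $j\ge1$. We have
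\begin{equation}
\label{eq_b}
b_0+\cdots+b_L\le2U_L .
\end{equation}

\begin{lemma}
\label{lem_small}
For each $1\le t\le L$, the drops of the epochs of depth $t$ sum to at most $V/16+12\sum_{j=0}^t2^{j-t}b_j$.
\end{lemma}

\begin{proof}
Only pairs $(x,E)$ in which $E$ touches $x$ contribute to the drops. Define the \emph{rank} of such a pair to be the smallest $j\in\{0,\ldots,t\}$ for which $E$ is the only epoch of depth $t$ inside $E_j$ that touches $x$. A pair of rank $j$ is determined by $(x,E_j)$.

We claim that at most $b_j$ pairs have rank $j$. This is clear for $j=0$. If $j\ge1$, then by the minimality of $j$, the address $x$ is touched by $E_j$ and also by another child of $E_{j-1}$. Consider an epoch of depth $j-1$ and an address that is touched by exactly $c\ge2$ of its children. Together they account for at most $c\le2(c-1)$ pairs of rank $j$, and they contribute $c-1$ to $U_j-U_{j-1}$. The claim follows.

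Every pair contributes at most $1$ to the drops, which is all that we need for rank $t$. Suppose that $(x,E)$ has rank $j<t$. Inside $E_j$, the target of $x$ changes only during $E$, so
\[
(f_E(x),f'_E(x))=(f_{E_j}(x),f'_{E_j}(x)).
\]
By Lemma~\ref{lem_sparse}(1), the address $x$ is light in $E_j$ for at most $V/16$ pairs, over all ranks together. For every other pair, $(f_E(x),f'_E(x))$ is an edge of $\Gamma_{E_j}$. Along this edge $\mathrm{dist}_E$ grows by at most $3\beta2^j$, so the pair contributes at most $3\beta2^j/(\beta2^{t-2})=12\cdot2^{j-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Suppose that $L\ge1$. Combine Lemmas~\ref{lem_large} and~\ref{lem_small}, sum over $t$, and use~\eqref{eq_b}:
\[
\frac{11}{16}LV\le12\sum_{t=1}^L\sum_{j=0}^t2^{j-t}b_j\le24\sum_{j=0}^Lb_j\le48U_L .
\]
So the churn of the sweep is at least $LV/70$, whichever tables are used. After the sweep, one update of size $V$ restores the initial partition, and we can repeat as many times as we wish. The ratio between the churn and the total size is at least $L/140$, which by~\eqref{eq_L} is at least $\Phi/980$.

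If $L=0$ then $\Phi\le6$. Alternate between putting all the weight on target $1$ and putting all of it on target $2$. Each update has size $2^W$. The target that is emptied has load at least $2^W-(k-1)e$ before the update and at most $e$ after it. So the churn is at least $2^W-ke\ge2^W/2$.
\end{proof}

A prefix table of size $n$ is a range table of size $2n$, and doubling $n$ decreases $\Phi$ by a factor of at most $2$. Thus Theorem~\ref{thm_lower} gives the lower bound for both types of tables, and the proof of Theorem~\ref{thm_main} is complete.

\section{General TCAM Rules}
\label{sec_general}
A general rule can ignore the first bits of an address and test its last bits. This lets us spread the spare addresses of every page almost evenly over all the helpers. Very little is then left to compensate, and three levels suffice.

\begin{theorem}
\label{thm_general}
If $W\ge3\lceil\lg k\rceil+3$, then there is a deterministic online scheme that realizes every partition exactly by a general table of size $O(kW)$, with worst-case overhead at most $17$.
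\end{theorem}

\begin{proof}
The assumption says that $a\ge K^2$. Let $J=K/2$. We use $J+1\le K$ hubs, numbered $0,\ldots,J$, and maintain their credits by Algorithm~\ref{alg_credit}. Divide the addresses into three consecutive regions, of sizes $2^W-3a/2$, $a$ and $a/2$.

The first region stores $Y$ in pages of size $\delta=a/4$. It is updated by Algorithm~\ref{alg_level}, except that there are no hosts, and a spare address $x$ is labeled by the hub $x\bmod J$. The sum of $Y$ is $2^W-(J+1)a$, so the number of spare addresses is $F=(K-1)a/2\ge K\delta$. As in Lemma~\ref{lem_level}, an empty page exists whenever one is needed.

The spare addresses consist of empty pages, whose length is a multiple of $J$, and of at most $K$ other intervals. Hence the number $z_h$ of spare addresses labeled by a hub $h<J$ satisfies
\[
z_h\le F/J+K=a-a/K+K\le a .
\]
The numbers $a-z_h$ are therefore non-negative, and their sum is $Ja-F=a/2$. A transfer of $Y$ changes at most two labels and causes at most one transfer among these numbers.

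We store these numbers in the second region, as a paged level with $J$ items and page size $a/K\ge2$. Here $G=K=2J$, so the level has a single helper, the hub $J$. This hub always labels $a/2$ addresses of the second region, and we let it label the whole third region. We now have a labeling. An update of $P$ of size $d$ changes at most $4d$ labels in each of the first two regions. By Lemma~\ref{lem_label}, the table realizes $P$ and the churn is at most $17d$.

It remains to write the rules. There are $O(K)$ pages, and we make $O(K)$ cuts as in the proof of Theorem~\ref{thm_exact}. So $O(KW)$ prefix rules cover exactly the addresses other than the spare addresses of the first region, and map them correctly. We list these rules first.

The target of a remaining address $x$ is determined by $h=x\bmod J$ and by comparing $x$ with one threshold that depends on $h$. For each $h$, the two sides of the threshold split into at most $W+1$ aligned blocks in total. The intersection of such a block with the residue class of $h$ is empty or is a ternary pattern. Thus $J(W+1)$ further rules complete the table.
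\end{proof}

For example, let $k$ be a power of $2$, $W=3\lg k+3$ and $e=0$. Then $O(k\lg k)$ general rules give overhead at most $17$. By Theorem~\ref{thm_lower}, even $k\cdot2^{\sqrt{\lg k}}$ prefix rules cannot avoid overhead $\Omega(\lg\lg k)$.

\section{Related Work}
\label{sec_related}

\textbf{Splitting with Prefix Rules:}
The works~\cite{BitMatcher,Size,SRK} study a single partition. The closest earlier treatments of updates are those of Wang et al.~\cite{Wang}, who try to reuse the current assignment when they repartition, and of Niagara~\cite{Niagara}, which computes new rules incrementally in order to reduce churn. We are not aware of an earlier tight bound, for prefix or range tables, on the overhead as a function of the total number of rules.

\textbf{Consistent Hashing:}
The ring of Karger et al.~\cite{Karger} is a range table with approximately balanced loads. Random Slicing~\cite{Slicing} moves only the necessary data by cutting ranges, at the price of a growing table. Slicer~\cite{Slicer} splits, merges and moves ranges by a churn-aware heuristic. The SHARE and SIEVE schemes of Brinkmann, Salzwedel and Scheideler~\cite{BSS} achieve constant expected overhead for changing weights with compact data structures. Their lookups use several stages of hashing, so they are not small range tables and Theorem~\ref{thm_lower} does not apply to them. SIEVE keeps part of the hash range unoccupied and rehashes the keys that land there. This idea inspired our spare addresses, and in particular their even distribution in Section~\ref{sec_general}.

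\textbf{Memory Reallocation:}
In this problem each object must occupy one contiguous interval, and overhead is measured much as it is here~\cite{Bender,FKSW}. When an $\varepsilon$ fraction of the memory is free, Jin~\cite{Jin} obtained expected overhead polylogarithmic in $1/\varepsilon$ and proved a logarithmic lower bound. Bender et al.~\cite{Frag} allow objects to be fragmented, but do not move them. In our setting there is no free memory, and only the total number of fragments is bounded.

\textbf{Techniques:}
Storing a growing object in blocks, of which only the last is partly filled, is standard (see, e.g.,~\cite{Brodnik}). Our lower bound charges repeated changes of an address to nodes of a tree over time, following the information transfer method of P\u{a}tra\c{s}cu and Demaine~\cite{PD}. That most pairs of vertices in a graph of small degree are far apart, and hence expensive to connect, is a familiar argument from multicommodity flow~\cite{LR}. We apply it to the graphs of all time scales at once, with a different edge length for each scale.

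\section{Conclusions and Future Work}
\label{sec_conclusions}
We determined, up to a constant factor, how the churn of weighted load balancing depends on the size of the table, for at least $320k$ ranges or $320k\lg\rho$ prefix rules. Compact tables of either type can follow arbitrary changes of the weights with doubly logarithmic overhead, and in general they cannot do better. General ternary rules remove this cost when the addresses are wide enough.

Several questions remain. We did not optimize the constants or evaluate the scheme on real traffic, and our upper bound does not cover budgets below the ones above. The optimal overhead of general tables is open when $W$ is close to $\lg k$. Our tables depend on the history of the updates, and it would be useful to know what overhead is possible when independent switches must derive the same table from the current weights alone. Finally, it would be interesting to treat addresses whose traffic is unequal and changes over time.

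\end{document}
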